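# A Square-Root Law for the Generalization Error of Autoencoders with Norm-Bounded Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on a decoder's weights limits its Lipschitz constant, which in turn bounds the reconstruction error from below. We determine how much is lost in this reduction. Let the data lie in $[0,1]^d$ and have finite differential entropy, let the codes lie in $[0,1]^l$ with $l<d$, and leave the encoder, widths and biases unconstrained.

Over ReLU decoders of any depth with path norm at most $\kappa$, the least mean squared error has order $\kappa^{-l/(d-l)}$ as $\kappa\to\infty$. This is the square root of the rate for arbitrary $\kappa$-Lipschitz decoders. The lower bound is explicit and also covers the sigmoid. For sigmoidal decoders with a fixed number $L\ge2$ of weight matrices, each of Frobenius norm at most $M$, the least error as $M\to\infty$ is $M^{-2l\gamma_L/(d-l)}$ up to logarithmic factors, where $\gamma_L=\min\{L/2,\,2(L-1)/3\}$.

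## Background: Autoencoders and Weight Norms

- Let $X\sim\mathcal D$ take values in $[0,1]^d$, with differential entropy $h>-\infty$. Necessarily $h\le0$. Fix $1\le l<d$ and write $n=d-l$.
- An **encoder** is any measurable $f:[0,1]^d\to[0,1]^l$. A **decoder** is a network
$$g=\phi_L\circ T_L\circ\cdots\circ\phi_1\circ T_1:\mathbb R^l\to\mathbb R^d,\qquad T_r(v)=W_rv+b_r,$$
with coordinatewise activations, arbitrary finite widths and arbitrary biases.
- Each $\phi_r$ is assumed to be a difference of two convex, nondecreasing, $\lambda_r$-Lipschitz functions.
  - ReLU, the identity and clipping to an interval have $\lambda=1$.
  - The sigmoid $\sigma(t)=1/(1+e^{-t})$ has $\lambda=1/4$. Its first convex part is $\sigma(t)$ for $t\le0$ and $1/2+t/4$ for $t\ge0$.
- With entrywise absolute values, the **path norm** [2] is defined by
$$A=\lambda_1\cdots\lambda_L\,|W_L|\cdots|W_1|,\qquad \kappa_j=\sum_{i=1}^dA_{ij},\qquad \kappa(g)=\sum_{j=1}^l\kappa_j .$$
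- The least generalization error available to $g$ is
$$\mathrm{MSE}(g)=\inf_f\mathbb E\|X-g(f(X))\|^2=\mathbb E\,\mathrm{dist}\big(X,g([0,1]^l)\big)^2 .$$

## Space Filling, Depth, and Generalization

- Venkatasubramanian, Moushegian, Aloui and Tarokh [1] bound the error in terms of $h$ and the decoder's Lipschitz constant $K$.
  - For large $K$, their bound has order $K^{-2l/(d-2l)}$ when $l<d/2$, and is uninformative otherwise.
  - They treat maximum norm regularization by converting the weight bound into a value of $K$.
- For arbitrary Lipschitz decoders, the optimal order is $K^{-2l/n}$. The lower bound is the covering argument used for Lipschitz widths [3]. The corresponding sharp space-filling maps appear in [4, 5]. **No argument using only $K$ can improve this order.**
- Other work measures a network by its size, both in space-filling constructions [6] and in tube-volume estimates [7].
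- We ask whether **a decoder with bounded weights, but unlimited width and depth, can fill space as well as its Lipschitz bound permits**. It cannot.
  - After clipping to $[0,1]^d$, the image of a decoder of path norm $\kappa$ lies in the image of a $\sqrt\kappa$-Lipschitz map on $[0,1]^l$.
  - This gives an explicit lower bound of order $\kappa^{-l/n}$ for every $l<d$. Two hidden ReLU layers attain that order.
  - For sigmoidal decoders with two or three weight matrices, a second obstruction is stronger. Together, the two give the optimal exponent at every fixed depth $L\ge2$.
- The proof draws on three earlier ideas.
  - ReLU networks are differences of convex functions [8], with slopes controlled by the path norm [9]. Lemma 1 is a coordinatewise version that includes the sigmoid.
  - Minty [10] parametrized the graph of a monotone operator by adding its two coordinates.
  - A square-root gain for maps with uniformly bounded second derivatives occurs in Yomdin's reparametrization method [11]. A path norm gives no such derivative bound.

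## Motivation

- **Neural architecture search.** A lower bound excludes architectures before training [1]. With the correct exponent, it also predicts how large the weights must be to reach a target error.
- **Overfitting detection.** A training loss below the bound cannot equal the population loss [1]. The path norm of a trained decoder is computed exactly by one pass through its absolute weights.

## Background: Information Theory and Geometry

For a nonempty bounded set $\Sigma\subset\mathbb R^m$ and $t>0$, put
$$\mathcal W_t(\Sigma)=\int_{\mathbb R^m}e^{-\pi\,\mathrm{dist}(x,\Sigma)^2/t^2}\,dx .$$

- **Gibbs' inequality.** For $\Sigma\subset\mathbb R^d$, nonnegativity of relative entropy gives
$$h\le \frac{\pi}{t^2}\,\mathbb E\,\mathrm{dist}(X,\Sigma)^2+\log\mathcal W_t(\Sigma).\tag{1}$$
If $\Sigma$ is finite, then $\mathcal W_t(\Sigma)\le|\Sigma|t^d$. Optimizing over $t$ yields
$$\mathbb E\,\mathrm{dist}(X,\Sigma)^2\ge\frac d{2\pi e}\,e^{2h/d}\,|\Sigma|^{-2/d}.\tag{2}$$
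- **Mourtada's comparison** [12, Theorem 4.1]. If $\Sigma\subset\mathbb R^m$ is a 1-Lipschitz image of a subset of $\Sigma'\subset\mathbb R^m$, then $\mathcal W_t(\Sigma)\le\mathcal W_t(\Sigma')$. When $\Sigma'$ is a box with sides $s_1,\dots,s_l$ and $l\le m$, this reads
$$\mathcal W_t(\Sigma)\le t^{m-l}\prod_{j=1}^l(s_j+t).\tag{3}$$
- **Warren's bound**, in the form allowing zeros [13]. Any $s\ge l$ real polynomials on $\mathbb R^l$ of degree at most $D\ge1$ realize at most $(8eDs/l)^l$ sign vectors in $\{-,0,+\}^s$.

## Lower Bound From a Change of Latent Code

- For $\alpha\in[0,\infty)^l$, let $\mathcal C(\alpha)$ consist of the convex functions $F:\mathbb R^l\to\mathbb R$ satisfying
$$0\le F(y+te_j)-F(y)\le\alpha_jt\qquad\text{for all }y,\ j\text{ and }t\ge0.$$
Every subgradient of such a function lies in $\prod_j[0,\alpha_j]$.
- Say that $u$ has **budget** $\alpha$ if $u=P-N$ with $P,N\in\mathcal C(\alpha)$. Then $|u(y)-u(y')|\le\sum_j\alpha_j|y_j-y_j'|$.

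**Lemma 1.** Output $g_i$ has budget $(A_{i1},\dots,A_{il})$. Each pre-activation in layer $r$ has as a budget the corresponding row of $\lambda_1\cdots\lambda_{r-1}|W_r|\cdots|W_1|$.

*Proof.* The function $y_j$ has budget $e_j$. If each $u_i$ has budget $\alpha_i$, then $b+\sum_iw_iu_i$ has budget $\sum_i|w_i|\alpha_i$: exchange the two convex parts wherever $w_i<0$.

Now let $u=P-N$ have budget $\alpha$, and let $\phi=\phi_+-\phi_-$ be an activation with constant $\lambda$. Each $\phi_\pm$ is the supremum of its supporting lines $t\mapsto st+c$, whose slopes lie in $[0,\lambda]$. Therefore
$$\phi_\pm(u)+\lambda N=\sup_{(s,c)}\big[sP+(\lambda-s)N+c\big].$$
A finite-valued supremum of members of $\mathcal C(\lambda\alpha)$ belongs to $\mathcal C(\lambda\alpha)$. Subtracting these two functions shows that $\phi(u)$ has budget $\lambda\alpha$. Induct over the layers. ∎

**Theorem (square-root recoding).** Let $u_1,\dots,u_m$ have budgets $\alpha_1,\dots,\alpha_m$. Let $\bar u_i$ be $u_i$ clipped to a compact interval $I_i$ of length $R_i$, and set
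$$s_j=\Big(\sum_iR_i\alpha_{ij}\Big)^{1/2}.$$
There is a map $z:[0,1]^l\to\prod_j[0,s_j]$ such that
$$\|\bar u(y')-\bar u(y)\|\le\|z(y')-z(y)\|\qquad\text{for all }y,y'\in[0,1]^l.$$

*Proof.* Write $u_i=P_i-N_i$. At every $y$, choose subgradients $p_i(y)$ of $P_i$ and $\nu_i(y)$ of $N_i$. Put $\theta_i=\bar u_i-\min I_i\in[0,R_i]$, and define
$$\xi=\sum_i\big[\theta_ip_i+(R_i-\theta_i)\nu_i\big]\in\prod_j[0,s_j^2],\qquad z_j=\frac12\Big(s_jy_j+\frac{\xi_j}{s_j}\Big)\in[0,s_j].$$
If $s_j=0$, then $\xi_j=0$ and we set $z_j=0$.

Let $\Delta$ denote the value at $y'$ minus the value at $y$. Since $(a+b)^2/4\ge ab$ for all real $a,b$, we have $\|\Delta z\|^2\ge\langle\Delta\xi,\Delta y\rangle$. By convexity, the remainders
$$B_i^P=\Delta P_i-\langle p_i(y),\Delta y\rangle,\qquad B_i^N=\Delta N_i-\langle\nu_i(y),\Delta y\rangle$$
are nonnegative. Their definition, and the subgradient inequality at $y'$, give
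$$\begin{aligned}
\langle\xi(y),\Delta y\rangle&=\sum_i\big[\theta_i(y)(\Delta P_i-B_i^P)+(R_i-\theta_i(y))(\Delta N_i-B_i^N)\big],\\
\langle\xi(y'),\Delta y\rangle&\ge\sum_i\big[\theta_i(y')\Delta P_i+(R_i-\theta_i(y'))\Delta N_i\big].
\end{aligned}$$
Subtracting,
$$\|\Delta z\|^2\ge\underbrace{\sum_i\Delta\bar u_i\,\Delta u_i}_{\text{Term 1}}+\underbrace{\sum_i\big[\theta_i(y)B_i^P+(R_i-\theta_i(y))B_i^N\big]}_{\text{Term 2}}.\tag{4}$$
Clipping is nondecreasing and 1-Lipschitz, so Term 1 is at least $\|\Delta\bar u\|^2$. Term 2 is nonnegative. ∎

- Let $\bar g$ be $g$ clipped to $[0,1]^d$. Then $\bar g([0,1]^l)$ is a 1-Lipschitz image of a subset of the box with sides $\sqrt{\kappa_j}$.
- By Kirszbraun's theorem, it lies in the image of a $\max_j\sqrt{\kappa_j}$-Lipschitz map on $[0,1]^l$.

**Theorem (main).** Every decoder with $\kappa(g)\le\kappa$ satisfies
$$\mathrm{MSE}(g)\ \ge\ \frac n{2\pi e}\,e^{2h/n}\prod_{j=1}^l(1+\sqrt{\kappa_j})^{-2/n}\ \ge\ \frac n{2\pi e}\,e^{2h/n}\Big(1+\sqrt{\kappa/l}\Big)^{-2l/n}.$$

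*Proof.* Clipping does not increase the distance to $X$. Apply (1) and (3) to $\Sigma=\bar g([0,1]^l)$. For $t\le1$, this gives
$$h\le\frac{\pi}{t^2}\,\mathrm{MSE}(g)+n\log t+\sum_j\log(1+\sqrt{\kappa_j}).$$
Choose $t$ by $n\log t=h-n/2-\sum_j\log(1+\sqrt{\kappa_j})$. Since $h\le0$, we have $t\le1$. Hence $\mathrm{MSE}(g)\ge nt^2/(2\pi)$, which is the first inequality. The second follows from the AM–GM and Cauchy–Schwarz inequalities. ∎

## Properties of the Lower Bound: Sharpness

- Let $\mathcal E_{\rm path}(\kappa)$ be the infimum of $\mathrm{MSE}(g)$ over decoders of all depths with $\kappa(g)\le\kappa$.
- Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Zador's quantization constant is
$$Q_n=\inf_{\Pi}\ |\Pi|^{2/n}\int_{[0,1]^n}\mathrm{dist}(x,\Pi)^2\,dx,$$
where $\Pi$ ranges over nonempty finite subsets of $[0,1]^n$. It satisfies $Q_n\le n/12$, $Q_2=5/(18\sqrt3)$ and $Q_n/n\to1/(2\pi e)$ [14].

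**Lemma 2.** Let $\Pi\subset[0,1]^n$ be nonempty and finite, and let $a_1,\dots,a_l\ge2$ be integers with minimum $a$ and product $m$. Put $k_1=|\Pi|a_1^n$ and $k_j=a_j^n$ for $j\ge2$. There are polygonal paths $\Gamma_1,\dots,\Gamma_l$ in $\mathbb R^d$ with
$$\Gamma_1+\dots+\Gamma_l\ \supset\ [0,1]^l\times V,\qquad V=m^{-1}\big(\Pi+\{0,\dots,m-1\}^n\big).$$
The path $\Gamma_j$ consists of $k_j$ edges of $\ell_1$-length 1 and at most $k_j$ further edges of $\ell_1$-length at most $d/a$.

*Proof.* Mixed-radix expansion gives $V=V_1+\dots+V_l$, where
$$V_1=m^{-1}\big(\Pi+\{0,\dots,a_1-1\}^n\big),\qquad V_j=\frac{a_1\cdots a_{j-1}}m\{0,\dots,a_j-1\}^n\quad(j\ge2).$$
Traverse each integer grid in snake order. For $j=1$, list the whole translate of $\Pi$ at each grid point before moving on. This lists $V_j$ in $k_j$ entries, with consecutive $\ell_1$-distances at most $(n+1)/a\le d/a$.

Let $\Gamma_j$ traverse the segments $[0,1]e_j\times\{v\}$ in this order and in alternating directions, joining their consecutive ends. ∎

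**Lemma 3.** For every $\eta>0$ there is $r_0=r_0(d,\eta)>0$ with the following property. If $\kappa\ge1$, $\kappa(g)\le\kappa$ and $0<r\le r_0$, then the $r$-neighborhood of $\bar g([0,1]^l)$ has volume at most
$$(1+\eta)\,\omega_nr^n(\kappa/l)^{l/2}.$$

*Proof.* Clipping has $\lambda=1$, so $u=\bar g$ has the same budgets as $g$. Fix $\delta>0$ and apply the recoding theorem with $I_i=[-\delta,1+\delta]$. Then $\bar u=u$, and both $\theta_i$ and $R_i-\theta_i$ are at least $\delta$. Term 2 of (4) gives
$$\|\Delta z\|^2\ge\delta\sum_i|B_i^P-B_i^N|\ge\delta\,\|\Delta u-J(y)\Delta y\|,\tag{5}$$
where the $d\times l$ matrix $J(y)$ has rows $p_i(y)-\nu_i(y)$.

Cover the box by cubes of side $\rho=r^{2/3}$. At most $\rho^{-l}\big(\rho+\sqrt{(1+2\delta)\kappa/l}\big)^l$ cubes are needed. Let $Y\neq\emptyset$ be the preimage of one cube under $z$. By (5), $u(Y)$ lies within $l\rho^2/\delta=o(r)$ of an affine $l$-plane.

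The orthogonal projection of $u(Y)$ onto that plane is a 1-Lipschitz image of a subset of the cube. Apply (3) inside the plane with $t=r^{5/6}$. The $r$-neighborhood of the projection has $l$-volume at most
$$e^{\pi r^2/t^2}(\rho+t)^l=(1+o(1))\rho^l.$$
So the $r$-neighborhood of $u(Y)$ has volume at most $(1+o(1))\rho^l\omega_nr^n$. These estimates hold as $r\to0$, uniformly in $g$ and $\kappa\ge1$. Sum over the cubes, choosing first $\delta$ and then $r_0$ small. ∎

**Theorem (optimal rate).** As $\kappa\to\infty$, the lower and upper limits of $(\kappa/l)^{l/n}\mathcal E_{\rm path}(\kappa)$ lie in

1. $\big[\frac n{2\pi e}e^{2h/n},\ \frac n4\big]$, for every $\mathcal D$ with $h>-\infty$;
2. $\big[\frac n{n+2}\omega_n^{-2/n}b^2,\ Q_nb^2\big]$, if $\mathcal D$ is uniform on $[0,1]^l\times[0,b]^n$ with $0<b\le1$.

The upper bounds hold already for decoders with two hidden ReLU layers and a linear output.

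*Proof.* The lower bound in 1 is the main theorem. For 2, put $v=(1+\eta)b^{-n}\omega_n(\kappa/l)^{l/2}$. For large $\kappa$ we have $v^{-1/n}\le r_0$, so Lemma 3 gives
$$\mathrm{MSE}(g)\ge\int_0^{v^{-1/n}}2r(1-vr^n)\,dr=\frac n{n+2}\,v^{-2/n}.$$
Let $\eta\to0$.

For the upper bounds, consider a path starting at $v_0$ with nonzero edge vectors $v_1,\dots,v_p$. Divide $[0,1]$ into consecutive intervals $[t_{i-1},t_i]$ with lengths proportional to $\|v_i\|_1^{1/2}$. The path is traced by
$$t\mapsto v_0+\sum_iv_i\,\chi\Big(\frac{t-t_{i-1}}{t_i-t_{i-1}}\Big),\qquad\chi(s)=1-(1-s_+)_+ .$$
This network has two hidden ReLU layers and path norm $\big(\sum_i\|v_i\|_1^{1/2}\big)^2$. Trace each $\Gamma_j$ of Lemma 2 with the coordinate $y_j$, and add the results. The resulting decoder has $\kappa_j\le k_j^2(1+\sqrt{d/a})^2$, and its image contains $[0,1]^l\times V$.

Fix $\Pi$ and $\eta\in(0,1)$. Choose each $a_j$ maximal subject to $k_j\le(1-\eta)\sqrt{\kappa/l}$. For large $\kappa$, the path norm is at most $\kappa$. Since $|\Pi|m^n=\prod_jk_j$,
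$$m^{-2}\sim(1-\eta)^{-2l/n}\,|\Pi|^{2/n}(\kappa/l)^{-l/n}.$$
If $\Pi$ is the center of the cube, every point of $[0,1]^d$ has squared distance at most $n/(4m^2)$ from the image. Letting $\eta\to0$ proves 1.

For 2, multiply the last $n$ outputs by $b$, which does not increase the path norm. The error is at most $b^2m^{-2}\int_{[0,1]^n}\mathrm{dist}(x,\Pi)^2dx$. Let $\eta\to0$ and take the infimum over $\Pi$. ∎

- In case 2, $b^2=e^{2h/n}$. So at every entropy level, some distribution attains the main bound asymptotically within a factor $\pi e/6<1.43$. The factor can be taken to tend to 1 as $n\to\infty$.
- For $n=2$, the two constants in case 2 differ by less than 1%. For $n=1$ they coincide. Thus, for uniform data on $[0,1]^d$ and $l=d-1$,
$$\mathcal E_{\rm path}(\kappa)\sim\tfrac1{12}(l/\kappa)^l .$$

## Properties of the Lower Bound: Maximum Norm Regularization

- Let $\mathcal E(M,L)$ be the infimum of $\mathrm{MSE}(g)$ over decoders with $\phi_1=\dots=\phi_L=\sigma$ and $\|W_r\|_F\le M$ for every $r$. Widths and biases remain free.
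- Put $\gamma_L=\min\{L/2,\ 2(L-1)/3\}$. Thus $\gamma_2=2/3$, $\gamma_3=4/3$, and $\gamma_L=L/2$ for $L\ge4$.
- Lemma 4 supplies the second obstruction. Only a few neurons can be steep, and the others are nearly polynomial on small cells.

**Lemma 4.** Fix $L\ge2$, and let $k=M^{2(L-1)/3}$. For large $M$ and $M^{-dL}\le\varepsilon\le1$, the image $g([0,1]^l)$ of every such decoder is covered by
$$C\big(k(\log M)^L/\varepsilon\big)^l$$
balls of radius $C\varepsilon$. All constants depend only on $d$ and $L$.

*Proof.* Set $S=\lceil C_0\log M\rceil$, with $C_0$ chosen below.

*Step 1: a partition.* For a hidden pre-activation $u$, let $\beta(u)$ be the Euclidean norm of its budget from Lemma 1. Then $u$ is $\beta(u)$-Lipschitz. Submultiplicativity of the Frobenius norm gives
$$\sum_u\beta(u)^2\le LM^{2(L-1)}=Lk^3 .$$
Call $u$ *steep* if $\beta(u)>k$. There are at most $Lk$ steep neurons, and their values $\beta(u)$ sum to at most $Lk^2$.

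Apply the recoding theorem jointly to the steep pre-activations, clipped to $[-S,S]$, and the functions $ky_1,\dots,ky_l$, clipped to $[0,k]$. The sides of the box satisfy $s_j^2\le(2SL+1)k^2$. Cover the box by at most $C(k\sqrt S)^l$ cubes of diameter 1, and let $Y\ne\emptyset$ be the preimage of one cube.

The set $Y$ has diameter at most $1/k$. Hence every non-steep pre-activation varies by at most 1 on $Y$. So does every clipped steep pre-activation.

Fix $y_0\in Y$, and call a steep neuron *saturated* if $|u(y_0)|\ge S-1$. For $y\in Y$:

- a saturated neuron satisfies $|\sigma(u(y))-\sigma(u(y_0))|\le e^{2-S}$;
- every other hidden neuron satisfies $|u(y)-u(y_0)|\le1$.

*Step 2: polynomial replacement.* Replace each saturated neuron by its value at $y_0$. In every other hidden neuron, replace $\sigma$ by its Taylor polynomial $T$ of degree $S$ at $u(y_0)$. The sigmoid is holomorphic and bounded on the strip $|\mathrm{Im}\,t|\le3$, so Cauchy's estimates give
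$$|\sigma(t)-T(t)|\le C(2/3)^S\,|t-u(y_0)|\qquad\text{when }|t-u(y_0)|\le2.\tag{6}$$

Let $\eta_r$ be the supremum over $Y$ of the Euclidean error in the output of layer $r$, with $\eta_0=0$. Suppose $M\eta_{r-1}\le1$. Then (6) applies to each unsaturated pre-activation in layer $r$ of the modified network. Moreover, that layer's whole pre-activation vector is within $1+\sqrt l\,M^L$ of its true value at $y_0$. Summing the errors in Euclidean norm gives a bound independent of width:
$$\eta_r\le M\eta_{r-1}+C(2/3)^S(1+\sqrt l\,M^L)+\sqrt{Lk}\,e^{2-S}.$$
Choose $C_0$ so that the last two terms total at most $M^{-(d+1)L}/L$. By induction, $M\eta_r\le M^{-dL}\le\varepsilon$ for all $r<L$. Thus, on $Y$, the decoder is within $\varepsilon$ of $\sigma\circ p$, where $p:\mathbb R^l\to\mathbb R^d$ is a polynomial map of degree at most $S^{L-1}$.

*Step 3: counting.* Let $q=\lceil1/\varepsilon\rceil+1$. The signs of $p_i-\sigma^{-1}(j/q)$, for $1\le i\le d$ and $1\le j<q$, locate $\sigma\circ p$ in a cube of side $1/q$. By Warren's bound, at most $C(S^{L-1}/\varepsilon)^l$ sign vectors occur. Multiply by the number of sets $Y$. ∎

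**Lemma 5.** Let $L\ge2$, $c=M/(4\sqrt l)>1$ and $\Lambda=c^{\gamma_L}$. If $\Lambda$ exceeds a constant depending only on $d$, then for every distribution on $[0,1]^d$,
$$\mathcal E(M,L)\le C(d)\,(\log\Lambda)^{2d/n}\Lambda^{-2l/n}.$$

*Proof.* All constants in this proof depend only on $d$.

*Step 1: the map.* Use Lemma 2 with $\Pi$ the center of the cube and every $a_j=a$. Put
$$k=a^n,\qquad\varepsilon=k^{-l/n},\qquad S=\log(k/\varepsilon),\qquad R=\log(1/\varepsilon).$$
The path $\Gamma_j$ has a starting point $v_0$ and $p\le2k$ edge vectors $v_i$, each of length at most $d$. Define
$$\tau_j(t)=v_0+\sum_{i=1}^pv_i\,\sigma\big(S(2pt-2i+1)\big).$$
On $[(i-1)/p,\,i/p]$, the $i$-th argument runs through $[-S,S]$. Earlier arguments are at least $S$, and later ones are at most $-S$. So $\tau_j([0,1])$ passes within $2kde^{-S}=2d\varepsilon$ of every point of $\Gamma_j$.

It follows that $\tau(y)=\sum_j\tau_j(y_j)$ passes within $C\varepsilon$ of every point of $[0,1]^d$. Since $\sigma(-R)\le\varepsilon$, the map $\sigma(R(2\tau-1))$ does so within $CR\varepsilon$.

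*Step 2: the weights.* Use the first $L-2$ layers to amplify $y$. A block of $H$ identical neurons with output $\sigma(s/\sqrt H)$ has the affine readout
$$\frac4{\sqrt H}\sum_{i=1}^H\Big(\sigma(s/\sqrt H)-\frac12\Big)\longrightarrow s\qquad(H\to\infty),$$
locally uniformly in $s$. The readout's weight vector has norm 4.

In each of these layers, use one block per latent coordinate. Take $s=cy_j$ in the first layer, and $c$ times the previous readout afterwards. Each weight matrix has Frobenius norm at most $4c\sqrt l=M$. The last readouts converge uniformly to $c^{L-2}y_j$, so for large $H$ we may use them in place of $c^{L-2}y_j$ at an extra output error of at most $\varepsilon$. When $L=2$, use $y_j$ itself.

Layer $L-1$ contains $J$ copies of each sigmoid appearing in $\tau$. Layer $L$ averages the copies and outputs $\sigma(R(2\tau-1))$. Since $R,S\le C\log k$,
$$\|W_{L-1}\|_F\le C_1c^{2-L}k^{3/2}J^{1/2}\log k,\qquad\|W_L\|_F\le C_1(k/J)^{1/2}\log k .$$
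Take $J=\lceil C_1^2k(\log k)^2/c^2\rceil$, so that $\|W_L\|_F\le c\le M$. Using $c^{L-1}\ge\Lambda^{3/2}$ and $c^L\ge\Lambda^2$, we obtain for $k\ge3$
$$\|W_{L-1}\|_F\le c\Big[C_1\Big(\frac{k\log k}\Lambda\Big)^{3/2}+C_1^2\Big(\frac{k\log k}\Lambda\Big)^2\Big].$$
Choose the largest $k=a^n$ for which the bracket is at most 1. Then $k\asymp\Lambda/\log\Lambda$, and the squared error $O(R^2\varepsilon^2)$ has the stated size. ∎

**Theorem (maximum norm regularization).** Assume $h>-\infty$.

1. For all $M>0$ and $L\ge1$,
$$\mathcal E(M,L)\ge\frac n{2\pi e}\,e^{2h/n}\Big(1+(d/l)^{1/4}(M/4)^{L/2}\Big)^{-2l/n}.\tag{7}$$
2. For fixed $L\ge2$, there is $C$ such that, for all sufficiently large $M$,
$$(\log M)^{-C}M^{-2l\gamma_L/n}\le\mathcal E(M,L)\le(\log M)^{C}M^{-2l\gamma_L/n}.$$
3. For $l=1$ and fixed $M>4$,
$$\lim_{L\to\infty}\mathcal E(M,L)^{1/L}=(M/4)^{-1/(d-1)}.$$

*Proof.* We have $\kappa(g)\le\sqrt{dl}\,\|A\|_F\le\sqrt{dl}\,(M/4)^L$, so the main theorem gives (7). This also gives the lower bound in 3, and in 2 when $L\ge4$. Lemma 5 gives all the upper bounds.

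For $L=2,3$, put $k'=M^{2(L-1)/3}(\log M)^L$. Apply (2) to the centers of the balls in Lemma 4. Minkowski's inequality gives
$$\mathrm{MSE}(g)^{1/2}\ge c_0(\varepsilon/k')^{l/d}-C\varepsilon,$$
where $c_0>0$ depends only on $d$, $L$ and $h$. Take $\varepsilon=\delta(k')^{-l/n}$, which is admissible for fixed $\delta>0$ and large $M$. The right side becomes $(c_0\delta^{l/d}-C\delta)(k')^{-l/n}$. Since $l<d$, its coefficient is positive for small $\delta$. ∎

- The Lipschitz estimate $K\le(M/4)^L$ gives a lower bound with $L$ in place of $\gamma_L$. That exponent is too large by a factor of 3 at $L=2$, of $9/4$ at $L=3$, and of 2 at every greater depth.

## Manifold Generalizations

- Data on a lower-dimensional manifold have $h=-\infty$. As in [1], one can restrict attention to a subset of the coordinates.

**Corollary (coordinate bound).** Let $X$ have any distribution on $[0,1]^d$. Let $U\subset\{1,\dots,d\}$ satisfy $n_U=|U|-l>0$ and $h(X_U)>-\infty$. With $\kappa_U=\sum_{i\in U}\sum_jA_{ij}$,
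$$\mathrm{MSE}(g)\ge\frac{n_U}{2\pi e}\,e^{2h(X_U)/n_U}\Big(1+\sqrt{\kappa_U/l}\Big)^{-2l/n_U}.$$

*Proof.* We have $\|X-g(y)\|\ge\|X_U-g_U(y)\|$, and $g_U$ is a decoder of path norm $\kappa_U$. Apply the main theorem to $g_U$. ∎

## Numerical Illustration: Neural Architecture Search

- For a $K$-Lipschitz decoder, (1) and (3) give the bound $\frac n{2\pi e}e^{2h/n}(1+K)^{-2l/n}$.
- The table evaluates this formula and (7) at $d=100$, $h=0$, $M=20$ and $L=4$, with $K=(M/4)^L=625$.

| Lower bound | $l=10$ | $l=20$ | $l=40$ | $l=60$ |
|---|---|---|---|---|
| From the Lipschitz constant | 1.26 | 0.187 | $6.6\times10^{-4}$ | $9.5\times10^{-9}$ |
| From (7) | 2.26 | 0.756 | $3.4\times10^{-2}$ | $9.2\times10^{-5}$ |

- The gain requires large weights. When $M\le4$, as in the experiments of [1], the Lipschitz formula is stronger than (7).

## Conclusion

**Takeaways**

- **Theory:** For data of finite entropy on the cube and any $l<d$, the optimal error at path norm $\kappa$ has order $\kappa^{-l/(d-l)}$. Two hidden ReLU layers attain it, and no depth improves it.
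- **Regime:** For sigmoidal decoders of fixed depth $L\ge2$ under maximum norm regularization, the optimal error is $M^{-2l\gamma_L/(d-l)}$ up to logarithmic factors.
- **Open:** We have not determined the exact constant for uniform data when $d-l\ge2$, or the exact exponential rate in $L$ at fixed $M$ when $l\ge2$.

## References

1. S. Venkatasubramanian, S. Moushegian, A. Aloui, V. Tarokh. *An Information-Theoretic Lower Bound on the Generalization Error of Autoencoders.*
2. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
3. G. Petrova, P. Wojtaszczyk. Lipschitz widths. arXiv:2111.01341.
4. M. Badger, K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246.
5. E. V. Shchepin. On surfaces, that fill the space. arXiv:2610.36766.
6. B. Bailey, M. Telgarsky. Size-noise tradeoffs in generative networks. NeurIPS, 2018.
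7. P. Lezeau, M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.
8. L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. ICML, 2018.
9. A. Siahkamari, A. Gangrade, B. Kulis, V. Saligrama. Piecewise linear regression via a difference of convex functions. ICML, 2020.
10. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
11. Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
12. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
13. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
14. S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
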